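# The Minimax Risk Plateau of High-Dimensional Private Federated Learning with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Does non-i.i.d. data make differential privacy more expensive in federated learning, and by how much? We give an exact asymptotic answer for record-level privacy against an untrusted server, without cryptography. Fix finitely many client types, each with an arbitrary joint law of a signal and a finite label. The signal occupies an unknown one of $d$ features, and the other features are worst-case. Suppose that $N$ clients hold $n$ records each, with $\epsilon\le1$, $n\epsilon\gg\ln d$, $Nn^2\epsilon^2\ll d$ and $\delta\ll1/(Nn^2)$. We prove that the minimax risk over all interactive protocols converges to the Bayes risk of the least useful summary of the signal that is sufficient for each client separately. One round of communication attains this limit. Under noiseless label skew, the limit is determined by the graph that joins two labels when some client holds both. The optimal accuracy is the weighted fractional chromatic number of this graph, and the optimal cross-entropy is the label entropy minus Körner's graph entropy. For noiseless labels, we also construct a privately learnable partial concept class on which this plateau persists as $n\to\infty$. Consequently, a label partition preserves the private learnability of all partial concept classes if and only if every two labels meet on some client.

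**Keywords:** federated learning; differential privacy; data heterogeneity; minimax risk; graph entropy

**MSC:** 68W15; 68P27; 68Q32

## 1. Introduction

In federated learning (FL), clients train a common model through a parameter server (PS) while their records stay in place [1]. The clients' distributions usually differ, and their messages must be protected from the PS, typically by differential privacy (DP). A basic question is whether these two difficulties interact.

Li, Wang and Wu [2] study this question for differentially private federated averaging (DP-FedAvg). In their convergence bound, a heterogeneity measure $\Gamma$ and the privacy level $\epsilon$ occur in separate additive terms. In discussing their experiments, however, they suggest that non-i.i.d. data magnifies the effect of the noise. The loss of accuracy is much larger on Adult, split with one label per client, than on MNIST, split with four.

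An analysis of one algorithm cannot show whether such an interaction is unavoidable, or which splits cause it. We answer both questions in the minimax sense for high-dimensional prediction. The principle is that a private protocol can learn whatever helps a single client predict its own labels, and in the worst case it can learn nothing more. This principle gives an exact formula for the limiting risk under every fixed pattern of heterogeneity.

### 1.1. Related Work

- **Private FL with heterogeneous data:** Algorithm-specific bounds appear in [2,3], and $\Gamma$ comes from [4]. For Euclidean Lipschitz convex losses, Lowy and Razaviyayn [5] found the optimal rate with i.i.d. clients. Gao et al. [6] attained it, up to logarithms, with heterogeneous clients. That rate is polynomial in the dimension even for i.i.d. data, and it shows no price for heterogeneity. The federated rates for private transfer learning in [7] contain an additive heterogeneity term.
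- **Limits of distributed privacy:** Two-party DP is weaker than central DP [8]. Dimension-dependent lower bounds are known for locally private estimation [9], for estimation with an untrusted server [10], and for selection through private aggregation [11].
- **Techniques used here:** Our lower bound uses Tardos's fingerprinting score [12] and its connection to DP [13,14], in a per-client second-moment form close to that of [15]. It also uses the rectangle inequality and diagonal-path idea of Bar-Yossef et al. [16]. Our algorithm is a form of stacking [17], and voting under label skew is studied empirically in [18]. Channels into independent sets come from information theory [19,20]. A related packing program describes adversarially robust classification [21].

To our knowledge, earlier work does not determine the optimal private risk as a function of which client holds which data.

### 1.2. Contributions

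All results concern record-level DP against a PS that sees every message.

- **An exact limit:** For fixed client laws and one relevant feature among $d$, we determine the limiting minimax risk in the regime stated in the abstract (Theorem 3). One round attains it, and interaction does not improve it. The end of the plateau, at $Nn^2\epsilon^2\approx d$, is located up to logarithmic factors.
- **Label skew:** For noiseless label skew, the limit is given by a fractional chromatic number or a graph entropy (Corollary 1), although $\Gamma=0$. A finite-sample version covers labels that are rare on a client (Theorem 4).
- **Loss of learnability:** For noiseless labels, the same value is the best limiting guarantee over all privately learnable partial concept classes (Theorem 5). Heterogeneity can therefore make a finite private sample complexity infinite.

**Synopsis:** Table 1 collects the notation. Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 works out examples, and Section 5 concludes. The proofs are in the appendices.

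**Table 1.** Notations.

| Notation | Definition |
|---|---|
| $N,\ K,\ n$ | Numbers of clients, client types, and records per client |
| $\mathcal Y=[m],\ \Delta,\ \mathbf e_y$ | Label set, its probability simplex, and a vertex of $\Delta$ |
| $\nu_k,\ \bar\nu$ | Law of (signal, label) for type $k$, and the average of these laws |
| $\eta_k(u),\ \bar\eta(u)$ | Law of the label given the signal $u$, under $\nu_k$ and $\bar\nu$ |
| $\mathsf B(y\mid s)$ | Bayes risk of predicting $y$ from $s$ under $\bar\nu$ |
| $\lVert\cdot\rVert,\ \mathrm{TV}$ | Euclidean norm and total variation distance |

## 2. Preliminaries

### 2.1. Federated Learning

All spaces are standard Borel. A *heterogeneity model* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of laws on $\mathcal U\times\mathcal Y$. We call $u\in\mathcal U$ the *signal*. An *instance* is a Markov kernel $M$ from $\mathcal U$ to a feature space $\mathcal X$. A record $(x,y)$ of type $k$ is generated by

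$$(u,y)\sim\nu_k,\qquad x\sim M(\cdot\mid u).$$

There are $N/K$ clients of each type, each with $n$ independent records. The laws $\nu_k$ are arbitrary, so label skew, covariate shift and concept shift are all included. The risk of a predictor $f:\mathcal X\to\Delta$ is

$$F(f)=\frac1K\sum_{k=1}^KF_k(f),\qquad F_k(f)=\mathbb E_k\,\ell(f(x),y),$$

where $\mathbb E_k$ refers to a fresh record of type $k$.

An instance is *sparse* if $\mathcal X=\mathcal U^d$ and there is an index $j^\star$ such that $M(\{x:x_{j^\star}=u\}\mid u)=1$ for all $u$. The other features may depend on $u$ in any way. Let $\mathcal M_d$ be the set of sparse instances. They all have the same optimal risk $F^\star=\mathsf B(y\mid u)$, where

$$\mathsf B(y\mid s)=\inf_\rho\ \mathbb E_{\bar\nu}\,\ell(\rho(s),y)$$

and $\rho$ ranges over measurable maps into $\Delta$.

### 2.2. Differential Privacy

A *protocol* has any finite number of rounds and arbitrary messages. Clients have independent private randomness. The *transcript* $\tau$ contains all messages and all public and PS randomness, and it determines the output $f$. Secret channels and secret shared keys between clients, and hence secure aggregation, are excluded.

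**Definition 1.** *A protocol is $(\epsilon,\delta)$-private if, whenever two inputs differ in one record of one client, their transcripts satisfy $\mathbb P[\tau\in E]\le e^\epsilon\,\mathbb P[\tau'\in E]+\delta$ for every event $E$.*

The budget cov the whole run. DP-FedAvg, with any local steps, clipping and sampling scheme, is covered whenever it meets this budget. The minimax risk is

$$\mathcal R=\inf_{(\epsilon,\delta)\text{-private protocols}}\ \sup_{M\in\mathcal M_d}\ \mathbb E\,F(f).$$

The protocol may know $\nu$, but not $M$.

We use three standard facts.

1. *Exponential mechanism [22].* If replacing a record changes each of $c_1,\dots,c_J$ by at most $1$, then drawing $j$ with probability proportional to $e^{-\epsilon c_j/2}$ is $(\epsilon,0)$-DP. Its expected score is at most $\min_jc_j+2\ln J/\epsilon$.
2. *Gaussian mechanism [23].* For $\epsilon\le1$, a vector with $\ell_2$-sensitivity $D$ becomes $(\epsilon,\delta)$-DP after adding Gaussian noise of standard deviation $D\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each coordinate.
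3. *Maximal inequality.* For $J$ averages, each of $n$ independent $[0,1]$-valued variables, the expected largest deviation from the mean is at most $\sqrt{\ln(2J)/(2n)}$.

### 2.3. The One-Round Algorithm

The algorithm depends on a combining rule $\rho:\Delta^K\to\Delta$, which Theorem 2 supplies.

> **Algorithm 1** One-round private stacking
>
> **Client side** (one client of each type $k$, in parallel):
> 1. For each $j\in[d]$, compute $c_j=\sum_{i=1}^n\frac12\|\eta_k(x_{ij})-\mathbf e_{y_i}\|^2$.
> 2. Draw $j_k$ with probability proportional to $e^{-\epsilon c_j/2}$.
> 3. Send the predictor $h_k(x)=\eta_k(x_{j_k})$.
>
> **Server side:** Output $f(x)=\rho(h_1(x),\dots,h_K(x))$.

## 3. Theoretical Analysis

### 3.1. Assumptions

**Assumption 1.** *The loss $\ell:\Delta\times\mathcal Y\to[0,1]$ is continuous and convex in its first argument.*

**Assumption 2.** *$0<\epsilon\le1$ and $0\le\delta\le1/2$.*

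Both assumptions hold throughout, except that Theorem 3 and Corollary 1 also cover the cross-entropy $\ell(q,y)=-\ln q_y$. Classification error is the loss $\ell(q,y)=1-q_y$, and accuracy is one minus the error.

**Quantifying heterogeneity.** The measure in [2,4] is $\Gamma=\min F-\frac1K\sum_k\min F_k$. We use a different one.

**Definition 2.** *A summary is a variable $s$ drawn from a kernel $W(\cdot\mid u)$ that is common to all types. It is locally sufficient if, under each $\nu_k$, the signal $u$ and the label $y$ are conditionally independent given $s$. The local-sufficiency risk is*

$$V(\nu)=\sup\{\mathsf B(y\mid s):s\text{ is locally sufficient}\}.\tag{1}$$

Taking $s=u$ shows that $V(\nu)\ge F^\star$. If all $\nu_k$ coincide, every locally sufficient summary determines $\bar\eta(u)$, so $V(\nu)=F^\star$.

### 3.2. Privacy Analysis

We first show what a client can learn alone.

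**Lemma 1.** *Algorithm 1 is $(\epsilon,0)$-private. On every sparse instance,*

$$\mathbb E\,\mathbb E_k\|h_k(x)-\eta_k(u)\|^2\le\frac{4\ln d}{n\epsilon}+\sqrt{\frac{2\ln(2d)}n}.$$

*If $u=y$ and we take $\eta_k(u)=\mathbf e_u$, then the expected classification error of $h_k$ on type $k$ is at most $3(1+\ln d)/(n\epsilon)$.*

**Proof.** See Appendix A. □

The next theorem limits what all clients can learn together.

**Theorem 1.** *For every heterogeneity model,*

$$\mathcal R\ge V(\nu)-3K\lambda^{1/4},\qquad\text{where}\quad\lambda=\frac{1+3Nn^2\epsilon^2}{d}+8Nn^2\delta.\tag{2}$$

**Proof.** See Appendices B and C. □

### 3.3. Minimax Risk Analysis

The matching upper bound holds for any feature space and any local learners.

**Theorem 2.** *For every $\gamma>0$ there are $\zeta>0$ and a continuous rule $\rho:\Delta^K\to\Delta$, depending only on $(\nu,\ell,\gamma)$, with the following property. On any instance, sparse or not, if random predictors $h_1,\dots,h_K$ satisfy $\mathbb E\,\mathbb E_k\|h_k(x)-\eta_k(u)\|\le\zeta$ for all $k$, then*

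$$\mathbb E\,F\big(\rho(h_1,\dots,h_K)\big)\le V(\nu)+\gamma.$$

**Theorem 3** (Main theorem)**.** *Fix $\nu$ and a loss that satisfies Assumption 1 or is the cross-entropy. Let $d\to\infty$, and let $n,N,\epsilon,\delta$ vary so that $n\epsilon/\ln d\to\infty$.*

1. *If $Nn^2\epsilon^2/d\to0$ and $Nn^2\delta\to0$, then $\mathcal R\to V(\nu)$. One-round $(\epsilon,0)$-private protocols attain this limit.*
2. *If $\delta>0$ and $Nn^2\epsilon^2/(d\ln d\,\ln(1/\delta))\to\infty$, then $\mathcal R\to F^\star$.*
3. *If all $\nu_k$ coincide, then $\mathcal R\to F^\star$ without further conditions.*

**Proof.** See Appendix D for both theorems. □

**Remark 1.** *(Interaction of privacy and heterogeneity)* The gap $V(\nu)-F^\star$ disappears if every client samples from $\bar\nu$, by part 3. It also disappears without privacy, since the PS can then pool the records and select a feature. When the gap is positive, the excess risk is therefore bounded by no constant multiple of the sum of the two separate costs.

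### 3.4. Label Skew and Learnability

A model is *noiseless* if $y=\psi(u)$ for one function $\psi$ common to all types. A *label-skew model* is the noiseless case with $\mathcal U=\mathcal Y$ and $u=y$. Its clients share the class-conditional laws $M(\cdot\mid y)$ and differ only in their label proportions $\nu_k(y)$. Every sparse instance then has $F^\star=0$ and $\Gamma=0$, for both error and cross-entropy.

Let $p_y=\bar\nu(y)$, and say that type $k$ *holds* $y$ if $\nu_k(y)>0$. The *co-occurrence graph* $G$ joins two distinct labels if some type holds both. Its weighted fractional chromatic number, in dual form, is

$$\chi_f(G,p)=\max\Big\{\sum_yp_yz_y:\ z\ge0,\ \sum_{y\in I}z_y\le1\text{ for every independent set }I\Big\}.\tag{3}$$

Its graph entropy $H(G,p)$ [19] is the least mutual information between $y\sim p$ and a random independent set that contains $y$. We write $H(p)$ for the Shannon entropy in nats.

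**Corollary 1.** *For a label-skew model, $V(\nu)=1-\chi_f(G,p)$ for classification error, and $V(\nu)=H(p)-H(G,p)$ for cross-entropy.*

A client may hold a label in a proportion too small to be useful. Let $G_\beta$ join two labels if some type holds both in proportion at least $\beta$.

**Theorem 4.** *For every label-skew model, classification error, and $0<\beta\le1/m$,*

$$-\frac{3K(1+\ln d)}{\beta n\epsilon}\ \le\ (1-\mathcal R)-\chi_f(G_\beta,p)\ \le\ 3K\lambda^{1/4}+m\beta\big(2+nN(\epsilon+\delta)\big).$$

**Proof.** See Appendix E for Corollary 1 and Theorem 4. □

**Remark 2.** *(Rare labels)* Fix $N$ and $m$, and let $\lambda$ be small. A pair of labels counts as an edge once some client holds $\gg(\ln d)/\epsilon$ records of each. A label with $\ll1/\epsilon$ records on a client contributes no edges there.

The plateau of Theorem 3 ends when $n$ is large. Our last result gives a problem on which it does not.

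A *partial concept class* $\mathcal C$ is a set of partial functions from $\mathcal X$ to $\mathcal Y$ [24]. A law is *realizable* if some $c\in\mathcal C$ is almost surely defined and correct under it. Fix $N$, $\epsilon$, and a sequence $\delta_n$ with $n^2\delta_n\to0$ and $\ln(1/\delta_n)=o(n)$. Call $\mathcal C$ *privately learnable* if there are $(\epsilon,\delta_n)$-DP learners whose expected error from $n$ i.i.d. records tends to zero, uniformly over realizable laws. Define $\mathcal R_n(\mathcal C)$ like $\mathcal R$, with the supremum taken over instances whose pooled law is realizable.

**Theorem 5.** *Fix $m$ and $K$.*

1. *For every privately learnable $\mathcal C$ and every noiseless model, $\limsup_n\mathcal R_n(\mathcal C)\le V(\nu)$.*
2. *There is a privately learnable class $\mathcal C^\star$ on a countable domain such that, for every noiseless model and every $n$,*

$$\mathcal R_n(\mathcal C^\star)\ge V(\nu)-3K(8Nn^2\delta_n)^{1/4}.$$

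*In particular, consider a label-skew model with all $p_y>0$. Every privately learnable class can be learned from its clients with vanishing error if and only if $G$ is complete.*

**Proof.** See Appendix F. □

**Remark 3.** *(Why partial classes)* A privately learnable total binary class has finite Littlestone dimension [25]. With enough records, each client can then privately release the empirical errors of all concepts [26], so the plateau ends. Part 2 therefore cannot hold for total binary classes.

## 4. Examples

The values below follow from the theorems. No simulations are involved.

### 4.1. Impact of the Label Partition

Suppose that $p$ is uniform and $G$ is vertex-transitive with independence number $\alpha$. Then the limiting accuracy is $1/\alpha$ and the limiting cross-entropy is $\ln\alpha$.

To verify this, use (A4) in Appendix E. Guessing uniformly within the given independent set does at least this well. Conversely, take a uniformly random automorphic image of a maximum independent set, and draw $y$ uniformly from it. Then $y\sim p$, and its posterior is uniform on $\alpha$ labels.

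Table 2 lists several partitions. For cyclic windows of $w$ labels, $\alpha=\lfloor m/w\rfloor$.

**Table 2.** Limits in Theorem 3(1) for ten labels. Each client is uniform on its own labels.

| Label sets of the client types | $\Gamma$ | Accuracy | Cross-entropy |
|---|---|---|---|
| The 10 single labels | 0 | $1/10$ | $\ln10$ |
| The 10 cyclic windows of 2 labels | 0 | $1/5$ | $\ln5$ |
| The 10 cyclic windows of 4 labels | 0 | $1/2$ | $\ln2$ |
| All 45 pairs of labels | 0 | $1$ | $0$ |

In the second and fourth rows, every client's label law has the same divergence from the pooled law. Neither that divergence, nor $\Gamma$, nor the number of labels per client determines the private risk.

### 4.2. One Label versus Four Labels per Client

With one label per client, as in the Adult split of [2], $G$ has no edges. The limiting accuracy is then $\max_yp_y$, the accuracy of a constant prediction.

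If instead 100 clients each draw four of ten labels independently and uniformly, then $G$ is complete except with probability at most $45(13/15)^{100}<10^{-4}$. The two designs thus lie at opposite extremes. This is a statement about worst-case high-dimensional instances, and (2) is vacuous at the dimensions of Adult and MNIST.

### 4.3. Impact of Shifts with Full Overlap

Disjoint supports are not needed for a gap. Take two types, $+$ and $-$, and fix $0<t<1$. Under type $\pm$, let $u$ and $y$ be independent signs, each with mean $\pm t$. The pooled Bayes error is $(1-t^2)/2$. A constant summary is locally sufficient, so $V(\nu)=1/2$. The association that appears only after pooling is entirely lost on the plateau.

## 5. Conclusions and Future Works

For sparse high-dimensional prediction with an untrusted server, we have identified the limiting private risk under every fixed heterogeneity model. It is the Bayes risk of the worst locally sufficient summary, and it is attained by combining private local predictors once. Under label skew, what matters is which pairs of labels meet on a client.

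Three questions remain. The first is the risk in the critical window $Nn^2\epsilon^2\approx d$. The second is the sharp dependence on $K$ when the number of client types grows. The third is how much of the gap can be closed by limited cryptographic primitives.

## Appendix A. Proof of Lemma 1

Each summand of $c_j$ lies in $[0,1]$, and each record affects only its owner's message. Privacy follows from Fact 1.

Let $L_j=\mathbb E\,c_j/n$. Since $\mathbb E_k[\mathbf e_y\mid u,x]=\eta_k(u)$,

$$L_j-L_{j^\star}=\tfrac12\,\mathbb E_k\|\eta_k(x_j)-\eta_k(u)\|^2.$$

Facts 1 and 3 give $\mathbb E\,L_{j_k}\le L_{j^\star}+2\ln d/(n\epsilon)+\sqrt{\ln(2d)/(2n)}$, which proves the first bound.

If $u=y$, then $c_j$ counts mistakes and $c_{j^\star}=0$, so the normalizing constant of the mechanism is at least $1$. Using $1-e^{-\epsilon/2}\ge\epsilon/3$, we obtain

$$\mathbb P[L_{j_k}>t]\le\sum_{j:L_j>t}\mathbb E\,e^{-\epsilon c_j/2}\le d\,e^{-n\epsilon t/3}.$$

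Integrating $\min\{1,de^{-n\epsilon t/3}\}$ over $t\ge0$ proves the second bound. □

## Appendix B. Proof of Theorem 1

Fix a locally sufficient summary $s\sim W(\cdot\mid u)$, a measurable map $\psi:\mathcal U\to\Sigma$, and a symbol $\bot\in\Sigma$. Let $q_k(\cdot\mid s)$ be a version of the conditional law of $\psi(u)$ given $s$ under type $k$, defined for all $s$.

Given $s$, a *decoy with parameter* $(g,t)\in[K]\times[0,1]$ is generated as follows. Draw a selector $b\sim\mathrm{Bernoulli}(t)$. If $b=1$, draw the entry from $q_g(\cdot\mid s)$. Otherwise set it to $\bot$. These draws use independent randomness across records and columns.

For $j\in[d]$ and $\theta=((g_i,t_i))_{i\le d}$, the instance $M_{j,\theta}$ has features $(s,x)$. Here $x_j=\psi(u)$, and each other $x_i$ is a decoy with parameter $\theta_i$.

**Proposition A1.** *For every $(\epsilon,\delta)$-private protocol on such records, some $M_{j,\theta}$ satisfies $\mathbb E\,F(f)\ge\mathsf B(y\mid s)-3K\lambda^{1/4}$.*

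Theorem 1 follows by taking $\psi$ to be the identity and $\bot$ any point of $\mathcal U$. Deleting $s$ from the features gives a sparse instance, and a protocol for sparse instances is a protocol that ignores $s$. We then take the supremum over $W$.

### Appendix B.1. Key Lemmas

Fix a type $\kappa$ and add one party, the *tester*, which holds a single record of type $\kappa$. After the protocol ends, the tester announces a bit $o$ whose conditional mean is the loss of $f$ on that record. In this appendix and the next, $\tau$ includes $o$. This extended transcript is still $(\epsilon,\delta)$-DP in each client record.

Fix $j$ and $\theta$. Let each party draw $(s,y)$ according to its own type, and fill the columns $i\ne j$ with decoys of parameter $\theta_i$. We consider the following laws of $\tau$, which differ in column $j$:

- $Q^\bot$: every party has $\bot$.
- $Q^g$: every party draws from $q_g(\cdot\mid s)$.
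- $Q^\star$: for each $g$, the parties of type $g$ draw from $q_g(\cdot\mid s)$.

By local sufficiency, $\psi(u)$ and $y$ are independent given $s$ within each type. Hence **$Q^\star$ is exactly the law of $\tau$ under $M_{j,\theta}$.**

Let $j$ be uniform on $[d]$. Independently, let the $g_i$ be uniform on $[K]$ and let the $t_i$ have density $1/(\pi\sqrt{t(1-t)})$, all mutually independent.

**Lemma A1.** $\displaystyle\mathbb E_{j,\theta}\,\frac1K\sum_{g=1}^K\mathrm{TV}(Q^\bot,Q^g)\le\frac\pi2\sqrt\lambda.$

**Lemma A2.** *For all $j$ and $\theta$,* $\displaystyle\mathrm{TV}(Q^\bot,Q^\star)\le2\sum_{g=1}^K\sqrt{\mathrm{TV}(Q^\bot,Q^g)}.$

### Appendix B.2. Completing the Proof

The two lemmas and Jensen's inequality give, for every $\kappa$,

$$\mathbb E_{j,\theta}\,\mathrm{TV}(Q^\bot,Q^\star)\le\sqrt{2\pi}\,K\lambda^{1/4}<3K\lambda^{1/4}.\tag{A1}$$

The average of $Q^\star(o=1)$ over $\kappa$ equals $\mathbb E\,F(f)$ under $M_{j,\theta}$.

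Under $Q^\bot$, the tester's vector $x$ is drawn from a kernel that depends only on $s$, and not on $\kappa$ or $y$. The predictor $f$ is independent of the tester's record, and its law does not depend on $\kappa$. The prediction is therefore a randomized function of $s$ alone. Averaging over $\kappa$ gives $(s,y)$ its pooled law, so the average of $Q^\bot(o=1)$ is at least $\mathsf B(y\mid s)$.

Together with (A1), this proves Proposition A1. □

## Appendix C. Proofs of Key Lemmas in Theorem 1

We use the *rectangle property*. Suppose that each party $c$ generates its data, with independent randomness, from an input $z_c$ in a finite set. Then $\tau$ has a density $\prod_cA_c(\tau,z_c)$ with respect to a measure that does not depend on the inputs.

Indeed, by induction on the messages, the parties' private states are independent given the inputs and the transcript so far. The conditional law of the next message thus depends only on that transcript and the sender's input. It is dominated by its average over the finitely many values of that input. Multiplying these densities gives the claim.

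### Appendix C.1. Proof of Lemma A1

Fix $\theta$ with all $t_j\in(0,1)$. Consider the experiment in which *all* $d$ columns are decoys. For a record $r$ with selectors $b_{rj}$, put

$$\xi_{rj}=\frac{b_{rj}-t_j}{\sqrt{t_j(1-t_j)}}.$$

The vectors $\xi_r\in\mathbb R^d$ are independent, with mean zero and identity covariance. Let $S_c$ be the sum of $\xi_r$ over the records of party $c$. Define $Z_c=\mathbb E[S_c\mid\tau]$ and $Z=\sum_cZ_c$.

**Step 1: Orthogonality.** Apply the rectangle property with the selectors as inputs. It shows that the $S_c$ are independent given $\tau$. For $c\ne c'$, therefore,

$$\mathbb E\langle Z_c,Z_{c'}\rangle=\mathbb E\langle S_c,S_{c'}\rangle=0.$$

**Step 2: A client.** Let $v^2=\mathbb E\|Z_c\|^2=\sum_r\mathbb E\langle Z_c(\tau),\xi_r\rangle$, where $r$ ranges over the client's records.

If $|\phi|\le\Lambda$ and $\tau,\tau'$ come from neighboring inputs, then applying DP to the positive and negative parts of $\phi$ gives

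$$\mathbb E\,\phi(\tau)\le\mathbb E\,\phi(\tau')+(e^\epsilon-1)\,\mathbb E|\phi(\tau')|+2\delta\Lambda.\tag{A2}$$

Let $\tau'$ be obtained by replacing record $r$ with an independent copy. Condition on all records and selectors, and apply (A2) with

$$\phi=\langle Z_c(\cdot),\xi_r\rangle,\qquad\Lambda=\sum_{j=1}^d\frac{n\,|\xi_{rj}|}{\sqrt{t_j(1-t_j)}}.$$

Now remove the conditioning. The transcript $\tau'$ has the same law as $\tau$ and is independent of $\xi_r$. Hence $\mathbb E\,\phi(\tau')=0$ and $\mathbb E|\phi(\tau')|\le v$. Also $\mathbb E|\xi_{rj}|=2\sqrt{t_j(1-t_j)}$, so $\mathbb E\Lambda=2nd$.

Summing over the $n$ records gives $v^2\le n(e^\epsilon-1)v+4n^2d\delta$. It follows that

$$v^2\le n^2(e^\epsilon-1)^2+8n^2d\delta\le3n^2\epsilon^2+8n^2d\delta.$$

**Step 3: The tester.** Condition on the transcript before $o$, which is independent of the tester's vector $\xi$. Put $w=\mathbb E\,o$. If $0<w<1$, the conditional mean of $\|Z_c\|^2$ is

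$$\frac{\|\mathbb E[o\,\xi]\|^2}{w(1-w)}\le1,$$

by Bessel's inequality. If $w\in\{0,1\}$, it is zero.

Steps 1–3 show that $\mathbb E\|Z\|^2\le d\lambda$.

**Step 4: Integration over $t_j$.** Fix $j$, $g_j$, the other parameters, and an event $E$. Let $\varphi(t)$ be the probability of $\tau\in E$ when $t_j=t$. This is a polynomial with $\varphi(0)=Q^\bot(E)$ and $\varphi(1)=Q^{g_j}(E)$.

Write $Z^{(j)}$ for the $j$th coordinate of $Z$, which has mean zero. Differentiating the law of the selectors gives

$$|\varphi'(t)|=\frac{|\mathbb E[\mathbf 1_E\,Z^{(j)}]|}{\sqrt{t(1-t)}}\le\frac{\mathbb E|Z^{(j)}|}{2\sqrt{t(1-t)}}.$$

Integrating over $t$ and taking the supremum over $E$ yields

$$\mathrm{TV}(Q^\bot,Q^{g_j})\le\frac\pi2\,\mathbb E_{t_j}\mathbb E|Z^{(j)}|.$$

Finally, average over $j$ and the remaining parameters, and use $\frac1d\sum_j\mathbb E|Z^{(j)}|\le\sqrt\lambda$. □

### Appendix C.2. Proof of Lemma A2

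Let $\widetilde Q^g$ be the law of $\tau$ when the parties of type $g$ draw column $j$ from $q_g$ and all other parties have $\bot$.

**Step 1: Changing one type.** Split the parties into those of type $g$ and the rest. Give each group the input $0$ for $\bot$ or $1$ for $q_g$. The four resulting laws have densities $P_{ab}=A_aB_b$, with

$$P_{00}=Q^\bot,\qquad P_{10}=\widetilde Q^g,\qquad P_{11}=Q^g.$$

Write $\mathrm{BC}(P,P')=\int\sqrt{PP'}$. By the AM–GM inequality,

$$\mathrm{BC}(P_{00},P_{10})+\mathrm{BC}(P_{01},P_{11})=\int\sqrt{A_0A_1}\,(B_0+B_1)\ge2\,\mathrm{BC}(P_{00},P_{11}).$$

Since $\mathrm{BC}\le1$, this gives $1-\mathrm{BC}(P_{00},P_{10})\le2\big(1-\mathrm{BC}(P_{00},P_{11})\big)$. The standard inequalities $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}$ now imply

$$\mathrm{TV}(Q^\bot,\widetilde Q^g)\le2\sqrt{\mathrm{TV}(Q^\bot,Q^g)}.\tag{A3}$$

**Step 2: Changing all types.** Where $Q^\bot$ has positive density, let $R_g$ be the density ratio of $\widetilde Q^g$ to $Q^\bot$. By the rectangle property, the ratio of $Q^\star$ to $Q^\bot$ is $\prod_gR_g$. Therefore

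$$\mathrm{TV}(Q^\bot,Q^\star)=\mathbb E_{Q^\bot}\Big(1-\prod_gR_g\Big)_+\le\sum_g\mathbb E_{Q^\bot}(1-R_g)_+=\sum_g\mathrm{TV}(Q^\bot,\widetilde Q^g).$$

Combining this with (A3) proves the lemma. □

## Appendix D. Proofs of Theorems 2 and 3

### Appendix D.1. Proof of Theorem 2

Let $r_k(u)$ be the density of the signal under $\nu_k$ relative to its law under $\bar\nu$, and let $S(u)=\{k:r_k(u)>0\}$. Call a summary $a\in\Delta^K$ *faithful* if, almost surely, $a_k=\eta_k(u)$ for all $k\in S(u)$. Under type $k$, the law of $y$ given $(u,a)$ is then $a_k$. Every faithful summary is therefore locally sufficient.

The variable $\bar u=(S(u),\eta_1(u),\dots,\eta_K(u),\bar\eta(u))$ takes values in a compact metric space. By disintegration, the laws of $(\bar u,a)$ that arise from faithful summaries are exactly those with the given first marginal and with support in the closed set $\{a_k=\eta_k\text{ for all }k\in S\}$. They form a convex, weakly compact set $\mathcal Q$.

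For continuous $\rho:\Delta^K\to\Delta$, define

$$L(Q,\rho)=\int\sum_y\bar\eta_y\,\ell(\rho(a),y)\,dQ.$$

This is linear and continuous in $Q$. It is convex in $\rho$ and continuous in the uniform norm. Sion's theorem [27] permits exchanging maximum and infimum for a separately continuous concave–convex function on convex sets when the maximizing set is compact. Thus

$$\inf_\rho\max_{Q\in\mathcal Q}L(Q,\rho)=\max_{Q\in\mathcal Q}\inf_\rho L(Q,\rho).$$

Continuous rules are dense in $L^1$ among measurable rules, so the inner infimum on the right is $\mathsf B(y\mid a)\le V(\nu)$. Choose $\rho$ with $L(Q,\rho)\le V(\nu)+\gamma/3$ for all $Q\in\mathcal Q$.

Given the local predictors, set $a_k=\eta_k(u)$ for $k\in S(u)$ and $a_k=h_k(x)$ otherwise. This is a faithful summary, so

$$\mathbb E\,\ell(\rho(a),y)\le V(\nu)+\gamma/3.$$

By uniform continuity and boundedness, there is a constant $C$ such that, for all $a$, $a'$ and $y$,

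$$|\ell(\rho(a),y)-\ell(\rho(a'),y)|\le\gamma/3+C\sum_k\|a_k-a_k'\|.$$

For every $t>0$, a change of measure from $\bar\nu$ to $\nu_k$ gives

$$\mathbb E\|a_k-h_k(x)\|\le\sqrt2\,\bar\nu(0<r_k<t)+\zeta/t.$$

Choose $t$, and then $\zeta$, so that the right side is at most $\gamma/(3CK)$ for each $k$. The last three displays prove the theorem. □

### Appendix D.2. Proof of Theorem 3

Since $n\ge n\epsilon\gg\ln d$, Lemma 1 and Theorem 2 give $\limsup\mathcal R\le V(\nu)$. Part 1 now follows from Theorem 1, because $\lambda\to0$. Part 3 follows because $\mathcal R\ge F^\star=V(\nu)$.

For part 2, fix a rule $\rho_0:\mathcal U\to\Delta$ with risk at most $F^\star+\gamma$. Each client releases the empirical risks of the $d$ predictors $\rho_0(x_j)$ by the Gaussian mechanism, with sensitivity $\sqrt d/n$. The PS averages these vectors and selects a minimizer. By Fact 3 and the Gaussian maximal inequality, the expected excess risk is at most

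$$\gamma+O\Bigg(\sqrt{\frac{\ln d}{nN}}+\frac{\sqrt{d\ln d\,\ln(1/\delta)}}{n\epsilon\sqrt N}\Bigg).$$

The second term tends to zero, and $\gamma$ is arbitrary.

For cross-entropy, let $\ell_\gamma(q,y)=-\ln((1-\gamma)q_y+\gamma/m)$ with $0<\gamma<1$. After scaling, this loss satisfies Assumption 1. It is the cross-entropy of a modified prediction, and $\ell_\gamma(q,y)\le-\ln q_y-\ln(1-\gamma)$. Replacing cross-entropy by $\ell_\gamma$ therefore changes each of $\mathcal R$, $V$ and $F^\star$ by at most $-\ln(1-\gamma)$. Let $\gamma\to0$. □

## Appendix E. Proofs of Corollary 1 and Theorem 4

**Lemma A3.** *In a noiseless model, the supremum in (1) may be restricted to summaries $a\in\mathcal Y^K$ such that $y=a_k$ almost surely under each type $k$.*

**Proof.** Let $s$ be locally sufficient. Under type $k$ and given $s$, the label is both a function of $u$ and independent of $u$. Hence $y=a_k(s)$ almost surely for some measurable $a_k$. The vector $a(s)$ is locally sufficient, and $\mathsf B(y\mid a(s))\ge\mathsf B(y\mid s)$. □

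### Appendix E.1. Proof of Corollary 1

For $a$ as in Lemma A3, let

$$I(a)=\{y:a_k=y\text{ for every type }k\text{ that holds }y\}.$$

This set is independent in $G$ and almost surely contains the true label. Since it is a function of $a$, we have $\mathsf B(y\mid I(a))\ge\mathsf B(y\mid a)$.

Conversely, any random independent set that contains $y$ is locally sufficient, because each type holds at most one of its labels. Hence

$$V(\nu)=\max_W\mathsf B(y\mid I),\tag{A4}$$

where $W(\cdot\mid y)$ ranges over laws on the independent sets containing $y$.

For cross-entropy, $\mathsf B(y\mid I)$ is the conditional entropy, so (A4) equals $H(p)-H(G,p)$. For classification error, the bilinear minimax theorem gives

$$1-V(\nu)=\max_\rho\sum_yp_y\min_{I\ni y}\rho(I)_y.$$

For each $\rho$, the vector $z_y=\min_{I\ni y}\rho(I)_y$ is feasible in (3). For each feasible $z$, we can choose $\rho(I)\in\Delta$ with $\rho(I)_y\ge z_y$ for all $y\in I$. The maximum is therefore $\chi_f(G,p)$. □

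### Appendix E.2. Proof of Theorem 4

**Achievability.** Run the client side of Algorithm 1, and let

$$I(x)=\{y:h_k(x)=\mathbf e_y\text{ for all }k\text{ with }\nu_k(y)\ge\beta\}.$$

This set is independent in $G_\beta$. Let $z$ be optimal in (3) for $G_\beta$, and predict each $y\in I(x)$ with probability at least $z_y$. The accuracy is at least $\chi_f(G_\beta,p)-\mathbb P[y\notin I(x)]$.

Since $p_y\le\nu_k(y)/\beta$ whenever $\nu_k(y)\ge\beta$, Lemma 1 gives

$$\mathbb P[y\notin I(x)]\le\frac1\beta\sum_k\sum_y\nu_k(y)\,\mathbb P[h_k(x)\ne\mathbf e_y\mid y]\le\frac{3K(1+\ln d)}{\beta n\epsilon}.$$

**Converse.** Obtain $\nu_k'$ from $\nu_k$ by moving the mass of every label of proportion below $\beta$ to a most frequent label. The model $\nu'$ has co-occurrence graph $G_\beta$, and $\mathrm{TV}(\nu_k,\nu_k')\le m\beta$. Its pooled proportions $p'$ satisfy $\chi_f(G_\beta,p')\le\chi_f(G_\beta,p)+m\beta$, because every feasible $z$ lies in $[0,1]^m$.

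Fix a protocol and a kernel $M\in\mathcal M_d$. Couple the records under $\nu$ and $\nu'$ so that each differs with probability at most $m\beta$. Replacing one record changes the law of the transcript by at most $\epsilon+\delta$ in total variation. Including the test record, the two accuracies differ by at most $m\beta(1+nN(\epsilon+\delta))$. Applying Theorem 1 and Corollary 1 to $\nu'$ completes the proof. □

## Appendix F. Proof of Theorem 5

For part 1, each client's law is realizable. One client of each type runs the private learner for $\mathcal C$, and the PS applies Theorem 2. It remains to prove part 2.

### Appendix F.1. The Class

A point is a pair $(a,x)$. The *tag* $a$ lies in $\mathcal Y^K$, and $x\in(\mathcal Y\cup\{\bot\})^{\mathbb N}$ has finitely many entries other than $\bot$. For $j\in\mathbb N$ and $g:\mathbb N\to[K]$, define

$$c_{j,g}(a,x)=x_j\quad\text{if }x_j\ne\bot\text{ and }x_i\in\{a_{g(i)},\bot\}\text{ for all }i\ne j.$$

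Elsewhere $c_{j,g}$ is undefined. Let $\mathcal C^\star$ consist of all these concepts.

### Appendix F.2. Private Learnability

We use propose-test-release [28]. Let $n_{a,j}(v)$ count the records with tag $a$ and $x_j=v$. Put

$$\sigma(j)=\sum_a\Big(\sum_{v\in\mathcal Y}n_{a,j}(v)-\max_{v\in\mathcal Y}n_{a,j}(v)\Big).$$

Replacing a record changes each $\sigma(j)$ by at most $1$. Let $\hat\jmath$ be the smallest maximizer, and let $D=\sigma(\hat\jmath)-\max_{j\ne\hat\jmath}\sigma(j)$. The learner does the following.

1. Draw a Laplace variable $L$ of scale $4/\epsilon$. If $D+L>T:=2+(4/\epsilon)\ln(1/\delta)$, release the classifier $x_{\hat\jmath}$, reading $\bot$ as label $1$.
2. Otherwise, select a classifier from the finite set $\Phi$ of maps from tags to labels. Use the exponential mechanism with budget $\epsilon/2$ and the number of mistakes as the score.

**Privacy.** The gap $D$ has sensitivity $2$. If two neighboring datasets have the same $\hat\jmath$, Step 1 is $(\epsilon/2,0)$-DP on this pair. Otherwise both gaps are at most $2$, and each release probability is at most $\delta/2$. By composition, the learner is $(\epsilon,\delta)$-DP.

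**Accuracy.** Suppose the data are realized by $c_{j^\star,g}$. For $j\ne j^\star$, column $j$ shows at most one label within each tag, so $\sigma(j)=0$. Hence $D=\sigma(j^\star)$, which is the least number of training mistakes in $\Phi$. There are three cases.

- A release with $D>0$ has zero error.
- A release with $D=0$ has probability at most $\delta$.
- If there is no release, then $D\le T+|L|$.

By Facts 1 and 3, the expected error is at most

$$\delta+\frac{2+4\big(1+\ln(1/\delta)+\ln|\Phi|\big)/\epsilon}{n}+\sqrt{\frac{\ln(2|\Phi|)}{2n}}.$$

This tends to zero for $\delta=\delta_n$, so $\mathcal C^\star$ is privately learnable.

### Appendix F.3. Completing the Proof

Take a summary $a$ as in Lemma A3. Apply Proposition A1 with $s=a$, with $\Sigma=\mathcal Y\cup\{\bot\}$, with $\psi$ the label function, and with $q_k(\cdot\mid a)$ the point mass at $a_k$. Set all columns beyond the $d$th to $\bot$.

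In $M_{j,\theta}$, we have $x_j=y$ and $x_i\in\{a_{g_i},\bot\}$ for all other $i\le d$. Every such instance is therefore realizable by $\mathcal C^\star$, and

$$\mathcal R_n(\mathcal C^\star)\ge\mathsf B(y\mid a)-3K\lambda^{1/4}$$

for every $d$. Letting $d\to\infty$ and taking the supremum over summaries proves part 2.

For the last assertion, note that $\chi_f(G,p)=1$ if $G$ is complete. If two labels $y$ and $y'$ are not adjacent, then (3) forces $z_y+z_{y'}\le1$, so $\chi_f(G,p)\le1-\min\{p_y,p_{y'}\}<1$. Corollary 1 and parts 1 and 2 now give the equivalence. □
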